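# The Sample Complexity of Support Recovery in a Novel Task Given the Support Union

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the second step of meta learning for precision matrices, where the support of a novel task is recovered inside a support union that has already been learned. For a union with $s$ edges, earlier work gives the rate $\log s$ when degree, edge strength and conditioning are held constant. We determine what the size of the union alone can guarantee. For Gaussian tasks whose non-zero partial correlations have magnitude at least $\kappa$, we prove that the order of
$$\sqrt s+\frac{s^{1/4}\sqrt{\log(2+\kappa^2s)}}{\kappa^{3/2}}+\frac{\log s}{\kappa^2}$$
samples is necessary, however many auxiliary tasks are available. We prove a matching upper bound, up to a factor $\min\{\log s,1/\kappa\}$ on the first term only, with no assumption on degree, incoherence or eigenvalues. The upper bound rests on a result about single entries. For every graph with $s$ edges, once $n\gtrsim\sqrt s\log s$, the minimax normalized squared error for an edge has order $1/n+\tau/n^2$, where $\tau$ counts the vertex-disjoint paths between its endpoints. An unbiased estimator attains this rate.

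## 1 Introduction

The off-diagonal support of a precision matrix is the edge set of a Gaussian graphical model, and recovering it is a basic problem in high-dimensional statistics [2]. When the task of interest has few samples, one can first learn from auxiliary tasks a superset of its support, called the support union, and then search only inside this set. Zhang, Zheng and Honorio [1] proposed this approach for precision matrices. Related methods exist for sparse regression [3] and Ising models [4].

For a union with $s$ edges, [1] gives an upper bound $O(\log s)$ and a lower bound $\Omega(\log s)$ for the novel task. The upper bound assumes mutual incoherence. It also hides the squared degree of the novel task, its smallest non-zero entry and several matrix norms. This leaves open how much a small union achieves by itself. Two difficulties arise. A union with $s$ edges can have vertices of degree of order $s$, which makes regression on all candidate neighbors expensive. Also, the precision matrix can be arbitrarily ill-conditioned.

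Prior results leave a polynomial gap. Let $\kappa$ be the smallest magnitude of a non-zero partial correlation. Misra et al. [5] proved that $n\in O(d\kappa^{-2}\log N)$ is sufficient for $N$ variables and degree $d$, with no eigenvalue condition. In our setting this gives $O(\sqrt s\,\kappa^{-3}\log s)$, because the true degree is at most $\sqrt{2s}/\kappa$. The lower bounds of Wang et al. [6], applied to a complete union, give $\Omega(\sqrt s/\log s+\kappa^{-2}\log s)$. Devroye et al. [7] showed that learning the distribution in total variation takes order $s$ samples even when the graph is known.

For a single entry, Ren et al. [8] obtained the error $n^{-1/2}+(d\log N)/n$ for an unknown graph and bounded eigenvalues. Wasserman et al. [9] proved lower bounds for partial correlations in the absence of sparsity. Wiesel et al. [10] found the minimum variance unbiased estimator for a known decomposable graph. Our estimator extends theirs to arbitrary graphs.

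We make three contributions. Firstly, we construct tasks that need order $s^{1/4}\kappa^{-3/2}\sqrt{\log(2+\kappa^2s)}$ samples. This exceeds the earlier lower bounds by a power of $s$ when $\kappa=s^{-a}$ with $1/6<a<1/2$. Secondly, we give a two-round method showing that this bound cannot be raised. At $\kappa=s^{-1/4}$, for example, the earlier bounds were $s^{1/2}\log s$ and $s^{5/4}\log s$, and the answer is $\Theta(s^{5/8}\sqrt{\log s})$. Thirdly, we find the minimax rate for each edge of each graph when $n\gtrsim\sqrt s\log s$.

Several of our tools come from elsewhere. Mixtures over random signs are standard in detection theory [11]. Nearly singular covariances were used for impossibility results in regression in [12, 13]. Unbiased estimation of a natural parameter goes back to identities such as Hudson's [14], and we control it by the integration by parts of Malliavin calculus [15]. Our scaling lemma is a symmetric-matrix analogue of Lewis's change of density [16] and of the leverage-reducing weights of Cohen et al. [17].

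## 2 Preliminaries

Table 1 lists our notation. The letters $C,c$ denote positive absolute constants whose values may change.

*Table 1. Notation.*

| Notation | Description |
|---|---|
| $\lvert A\rvert$, $\langle A,B\rangle$ | Euclidean or Frobenius norm and inner product |
| $\lVert A\rVert_{\rm op}$ | Spectral norm |
| $\lVert Z\rVert_p$ | $(\mathbb E\lvert Z\rvert^p)^{1/p}$ for a random scalar or vector $Z$ |
| $\rho_{ij}$ | $\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$, the partial correlation up to sign |
| $\mathcal L_H$ | Symmetric matrices whose off-diagonal support lies in the graph $H$ |
| $\partial_a$ | Derivative in the direction $a$ |

### 2.1 Gaussian Tasks inside a Support Union

We represent the support union by a graph $H$ with at most $s$ edges, $s\ge2$. In the notation of [1], $|S_{\rm off}|\le2s$. Isolated vertices are independent of the other variables. We discard them, so $H$ has $N\le2s$ vertices.

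**Definition 1.** $\mathcal P(H)$ is the set of positive definite matrices in $\mathcal L_H$. For $0<\kappa<1$, $\mathcal P(H,\kappa)$ is the subset in which every $\rho_{ij}$ is zero or has magnitude at least $\kappa$.

**Definition 2.** For an edge $ij$ of $H$, $\tau_{ij}$ is the largest number of internally vertex-disjoint paths from $i$ to $j$, not counting the edge itself. We set $\tau_{ii}=N$.

### 2.2 Problem Setting

The learner knows $H$ and $\kappa$. It observes $X\in\mathbb R^{N\times n}$, whose columns are independent $\mathcal N(0,\Omega^{-1})$ samples from the novel task. Let $n^*(s,\kappa)$ be the least $n$ such that, for every $H$ with at most $s$ edges, some estimator recovers the support of every $\Omega\in\mathcal P(H,\kappa)$ with probability at least $3/4$.

## 3 Our Two-Round Estimation Method

The sufficient statistic is the linear functional $T\in\mathcal L_H^*$ given by $T(B)=\frac12\operatorname{tr}(X^\top BX)$. Let $\nu$ be the image of Lebesgue measure under $X\mapsto T$. This measure depends only on $H$ and $n$. It is locally finite because $T(I)=|X|^2/2$.

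For an edge $ij$, or for $i=j$, let $a\in\mathcal L_H^*$ be the functional $a(B)=B_{ij}$. We define
$$\hat\Omega_{ij}=\frac{d(\partial_a\nu)}{d\nu}(T),\tag{1}$$
where $\partial_a\nu$ is the distributional derivative. If $\nu$ has a smooth density $f$, then (1) is $\partial_a\log f(T)$. The existence of (1) is part of Theorem 1.

To *test* an edge, we declare it absent if
$$|\hat\Omega_{ij}|\le\tfrac\kappa2\,|\hat\Omega_{ii}\hat\Omega_{jj}|^{1/2},\tag{2}$$
and otherwise report the sign of $\hat\Omega_{ij}$. Put $\Delta=\sqrt{2s}/\kappa$. Our method has two rounds, each using half of the samples.

1. Test every edge of $H$ that has an endpoint of degree at most $\Delta$. Delete the edges declared absent, and call the resulting graph $H'$.
2. Test every edge of $H'$, computing (1) for the graph $H'$.

When $1/\kappa<\log s$, we replace (2) by an ordinary regression $t$-test, described in Appendix D.

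## 4 Theoretical Results

### 4.1 Assumptions

Our upper bounds assume only that the samples are Gaussian, with $\Omega\in\mathcal P(H)$ for estimation and $\Omega\in\mathcal P(H,\kappa)$ for support recovery. Our lower bounds use Gaussian tasks, so they also hold for sub-Gaussian classes that contain these tasks. The hard tasks have growing degree, so there is no conflict with the rate in [1].

### 4.2 Main Theorems

We call an integrable random variable $\xi$ a *Stein weight* for $a\in\mathcal L_H^*$ at $\Omega$ if
$$\mathbb E_\Omega[\partial_a\varphi(T)]=\mathbb E_\Omega[\varphi(T)\xi]\quad\text{for all }\varphi\in C_c^\infty(\mathcal L_H^*).\tag{3}$$

**Lemma 1.** *Suppose that $a(B)=B_{ij}$ has a Stein weight $\xi_\Omega$ at every $\Omega\in\mathcal P(H)$. Then (1) exists, is unbiased, and satisfies $\hat\Omega_{ij}-\Omega_{ij}=-\mathbb E_\Omega[\xi_\Omega\mid T]$.*

The weight may be built with full knowledge of $\Omega$, while the estimator does not depend on $\Omega$. This is what allows us to avoid conditioning assumptions. Complete proofs of all statements are in the appendices.

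#### 4.2.1 Estimation of a Single Entry

**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $H$ have at most $s$ edges, let $n\ge C_0\sqrt s\log s$, and let $ij$ be an edge or $i=j$. Then (1) exists and is unbiased on $\mathcal P(H)$. Put*
$$e_{ij}=\frac{\hat\Omega_{ij}-\Omega_{ij}}{\sqrt{\Omega_{ii}\Omega_{jj}}},\qquad\sigma_{ij}^2=\frac1n+\frac{\tau_{ij}}{n^2}.$$
*For every $\Omega\in\mathcal P(H)$:*

*(i) $\mathbb Ee_{ij}^2\le C\sigma_{ij}^2$;*

*(ii) $\mathbb P\{|e_{ij}|>C\sigma_{ij}\sqrt t\}\le e^{-t}$ for $1\le t\le10\log s$.*

*Proof sketch.* A Stein weight arises from a vector field on the samples that moves $T$ in the direction $a$. After whitening, we rescale the model so that every row has leverage $O(\sqrt s)$. A first block of samples produces the motion $a$ up to an error governed by a smallest separator of $i$ and $j$. Each later block of $O(\sqrt s)$ samples halves the error, and a final block removes it exactly. ∎

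Since $T$ is complete and sufficient, (1) is the minimum variance unbiased estimator. The next theorem shows that biased estimators have no better rate, on any graph.

**Theorem 2.** *For every graph $H$, every edge $ij$, every $n\ge1$ and every estimator $\tilde\Omega_{ij}$,*
$$\sup_{\Omega\in\mathcal P(H)}\mathbb E\,\frac{(\tilde\Omega_{ij}-\Omega_{ij})^2}{\Omega_{ii}\Omega_{jj}}\ge c\left(\frac1n+\min\Big\{1,\frac{\tau_{ij}}{n^2}\Big\}\right).$$

*Proof sketch.* We make the variables along each path nearly equal, and couple each path to both endpoints with a small coefficient of random sign. The squared coefficients add up in $\Omega_{ij}$, while the signs make the couplings hard to detect. ∎

Thus for $n\ge C_0\sqrt s\log s$ the minimax rate depends on the graph only through $\tau_{ij}$. Inverting the sample covariance on a separator requires $n>\tau_{ij}$, and $\tau_{ij}$ can be as large as $(s-1)/2$.

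#### 4.2.2 Support Recovery for the Novel Task

Define
$$\Psi(s,\kappa)=\frac{s^{1/4}\sqrt{\log(2+\kappa^2s)}}{\kappa^{3/2}}+\frac{\log s}{\kappa^2}.$$

**Theorem 3.** *Let $H$ have at most $s$ edges and let $\Omega\in\mathcal P(H,\kappa)$. If*
$$n\ge C\big(\sqrt s\,\min\{\log s,1/\kappa\}+\Psi(s,\kappa)\big),$$
*then the two-round method recovers the support and signs of $\Omega$ with probability at least $0.9$.*

*Proof sketch.* Positive definiteness forces the true degree to be at most $\Delta$. At most $2s/\Delta\le\Delta$ vertices have larger degree in $H$, so $H'$ has degree at most $2\Delta$. Every tested edge therefore has $\tau_{ij}\le2\Delta$. The middle term comes from requiring $\sqrt\Delta/n\lesssim\kappa$ in Theorem 1. ∎

Our main result is the corresponding information-theoretic lower bound.

**Theorem 4.** *For $s\ge8$ and $0<\kappa\le1/2$,*
$$n^*(s,\kappa)\ge c\big(\sqrt s+\Psi(s,\kappa)\big).$$

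*Proof sketch.* For the middle term we take about $\kappa^{-2}$ cliques of size $q\asymp\kappa\sqrt s$ and join them to $2q$ hubs. A fixed quadratic form makes all these edges strong. Orthogonally to this form, we hide about $\sqrt s/\kappa$ weak couplings with random signs. They change the support only by creating one edge between two hubs. Fano's inequality shows that this edge cannot be located. ∎

The proof bounds the average error over explicit task distributions. The bound therefore holds even if the learner knows the task distribution, and no number of auxiliary tasks can improve it.

Theorems 3 and 4 give $n^*\asymp\Psi(s,\kappa)$ for all $\kappa\le\min\{1/2,\ s^{-1/6}(\log s)^{-1/3}\}$. They give $n^*\asymp\sqrt s$ for fixed $\kappa\le1/2$. Elsewhere they differ by at most a factor of order $\log s$. Table 2 shows the three regimes.

*Table 2. The order of $n^*(s,\kappa)$ for $\kappa=s^{-a}$ with fixed $a$.*

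| Range of $a$ | Sample complexity |
|---|---|
| $0<a\le1/6$ | between $\sqrt s$ and $\sqrt s\log s$ |
| $1/6<a<1/2$ | $\Theta\big(s^{1/4}\kappa^{-3/2}\sqrt{\log s}\big)$ |
| $a\ge1/2$ | $\Theta(\kappa^{-2}\log s)$ |

### 4.3 Computational Complexity

For decomposable graphs, (1) has the closed form given in [10]. We do not claim an efficient algorithm for (1) on general graphs. The variant with $t$-tests runs in polynomial time. Appendix D shows that it succeeds for every $\kappa$ with $O(\sqrt s/\kappa+\kappa^{-2}\log s)$ samples.

## 5 Conclusion

A known support union removes the ambient dimension from the sample complexity of a novel task. Without further assumptions, the dependence on the size of the union is polynomial and has three regimes. We determined two regimes up to constants and the third up to a logarithm. We leave open that logarithm, the efficient computation of (1), and upper bounds for non-Gaussian tasks.

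## Appendix A. Proof of Lemma 1

The law of $T$ is a constant multiple of $e^{-t(\Omega)}\nu(dt)$. Write $\mathbb E_\Omega[\xi_\Omega\mid T]=f_\Omega(T)$. Applying (3) to $\varphi(t)=\psi(t)e^{t(\Omega)}$ with $\psi\in C_c^\infty$ gives
$$-\int\partial_a\psi\,d\nu=\int\psi\,(\Omega_{ij}-f_\Omega)\,d\nu .$$
Hence $\partial_a\nu=(\Omega_{ij}-f_\Omega)\nu$. This proves existence and the error formula. Now take $\varphi(t)=\psi(t/R)$ in (3), with $\psi(0)=1$, and let $R\to\infty$. This gives $\mathbb E\xi_\Omega=0$, so the estimator is unbiased. ∎

## Appendix B. Proof of Theorem 1

### B.1 Preliminaries

We use the following standard facts about a standard Gaussian vector or matrix $G$.

- **(F1)** For locally Lipschitz $f$ and $p\ge2$, $\|f-\mathbb Ef\|_p\le C\sqrt p\,\|\nabla f\|_p$. A 1-Lipschitz $f$ falls $t$ below its median with probability at most $e^{-t^2/2}$ [18, 19].
- **(F2)** For a vector $G$, $\operatorname{Var}(G^\top AG)\le2|A|^2$ and $\|G^\top AG-\operatorname{tr}A\|_p\le C(\sqrt p\,|A|+p\|A\|_{\rm op})$ (Hanson–Wright [19]).
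- **(F3)** If $G$ has $m$ columns, then $\mathbb E\|KG\|_{\rm op}\le C(|K|+\sqrt m\,\|K\|_{\rm op})$ (Chevet [19]).
- **(F4)** Let $V$ be a vector field in the Gaussian Sobolev space $\mathbb D^{1,2}$, and put $\delta(V)=\langle V,G\rangle-\operatorname{div}V$. Then $\mathbb E\langle\nabla f,V\rangle=\mathbb E[f\delta(V)]$ for $f\in C_c^\infty$, and $\mathbb E\delta(V)^2\le\mathbb E|V|^2+\mathbb E|\nabla V|^2$ [15].

Put $r=3s$, $D=20\sqrt s$, $\tau=\tau_{ij}$ and $\sigma=\sigma_{ij}$. Throughout, $2\le p\le1+10\log s$, so $p\le D$. The constant $C_0$ is chosen last, and the other constants do not depend on it.

### B.2 Step 1: Whitening and Scaling

Fix $\Omega$. Replace $X$ by the standard Gaussian matrix $\Omega^{1/2}X$, and replace $\mathcal L_H$ by $L=\Omega^{-1/2}\mathcal L_H\Omega^{-1/2}$. Then $I\in L$ and $\dim L\le r$. The functional $\Theta\mapsto\Theta_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$ becomes
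$$a(B)=u^\top Bv,$$
where $u$ and $v$ are the $i$-th and $j$-th columns of $\Omega^{1/2}$, normalized to unit length. We will construct a Stein weight for this $a$.

**Lemma 2.** *There are a matrix $0\prec W\preceq I$ and a basis $(B_c)$ of $L$ such that:*

*(i) the matrices $F_c=W^{1/2}B_c$ are orthonormal;*

*(ii) $\sum_cF_cF_c^\top\preceq DI$;*

*(iii) $U=\ker(I-W)$ has codimension at most $r/D$.*

The proof is in Appendix F. We identify a functional $b$ on $L$ with the vector $(b(B_c))_c$. Its Euclidean norm is then $|b|=\sup\{b(B):B\in L,\ |W^{1/2}B|\le1\}$.

For a block $G$ of $m$ whitened samples, define
$$F_b=\sum_cb_cF_c,\qquad M_{cc'}=\langle F_cG,F_{c'}G\rangle,\qquad V[b]=W^{1/2}F_bG.$$
Moving the block along a field $V$ changes $T$ at the rate $\ell_V$, where $\ell_V(B)=\operatorname{tr}(V^\top BG)$. In particular, $\ell_{V[b]}=Mb$. Applying (F4) with all other samples fixed gives
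$$\mathbb E[(\partial_{\ell_V}\varphi)(T)]=\mathbb E[\varphi(T)\delta(V)].\tag{4}$$
Here $V$ may depend on other blocks, and $\delta$ acts only on the block being moved. So if several fields have rates that sum to $a$, the sum of their $\delta(V)$ is a Stein weight for $a$.

**Lemma 3.** *If $m\ge D$ and $b$ is fixed, then $\|(I-M/m)b\|_p\le C\sqrt{D/m}\,|b|$.*

**Lemma 4.** *If $m\ge CD\log s$, then $\mathbb E\lambda_{\min}(M)^{-8}\le2$.*

The proofs are in Appendices G and H.

Choose $m'=\lceil CD\rceil$ so that the factor in Lemma 3 is at most $1/2$ for blocks of size $m'$. Put $J=\lfloor n/(4m')\rfloor$. We use disjoint blocks numbered $0,\dots,J+2$. Blocks $0$, $1$ and $J+2$ have $\lfloor n/4\rfloor$ samples each, and the others have $m'$.

### B.3 Step 2: Using the Separator

Suppose $i\ne j$. By Menger's theorem, the other vertices split into a set of size $\tau$ and two sets $I_1,I_2$, such that $ij$ is the only edge between $I_1\cup\{i\}$ and $I_2\cup\{j\}$. Put $A_k=\Omega^{1/2}\mathbb R^{I_k}$ for $k=1,2$. For $B\in L$, $x\in A_1$ and $y\in A_2$,
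$$x^\top By=x^\top Bv=u^\top By=0.\tag{5}$$
Taking $B=I$ shows that $A_1\perp A_2$. If $i=j$, put $A_1=A_2=\{0\}$. In both cases $A_3=(A_1+A_2)^\perp$ has dimension at most $\tau+2$.

Let $\mathcal Y$ be the sum of the orthogonal projections of $U^\perp+\operatorname{span}(u,v)$ onto $A_1$, $A_2$ and $A_3$. It contains $U^\perp$, $u$ and $v$, and its dimension is $h\le3\sqrt s+6$. Moreover, $\mathcal Y^\perp=U_1\oplus U_2\oplus U_3$ with $U_k\subseteq A_k\cap U$. Let $P_k$ be the projection onto $U_k$, and let $P=P_1+P_2+P_3$.

Let $G$ be block 0, with $m=\lfloor n/4\rfloor$ columns. Let $Y\in\mathbb R^{h\times m}$ be its component in $\mathcal Y$, written in an orthonormal basis, and let $S=YY^\top$. Viewing $u,v$ as elements of $\mathcal Y$, put
$$z=Y^\top S^{-1}v,\qquad z'=Y^\top S^{-1}u,\qquad g=PGz,\qquad g'=PGz'.$$
Then $Gz=v+g$ and $Gz'=u+g'$. Write $g_k=P_kg$ and $g_k'=P_kg'$, and define
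$$V_0=uz^\top+P_1G\,(z'z^\top-zz'^\top).$$

For a unit vector $x$, $x^\top S^{-1}x$ is distributed as $1/\chi^2_{m-h+1}$. For large $C_0$ we have $m-h\ge n/8\ge8p$, so chi-square moment bounds give
$$\|x^\top S^{-1}x\|_p\le C/n,\qquad\|1-(m-h-1)x^\top S^{-1}x\|_p\le C\sqrt{p/n}.\tag{6}$$
Also $V_0\in\mathbb D^{1,2}$. Indeed, replacing $S$ by $S+\varepsilon I$ gives smooth fields. These fields and their derivatives are dominated by a polynomial of bounded degree in $|G|$ and $\operatorname{tr}S^{-1}$, which is square integrable for large $C_0$.

*The divergence.* The second term of $V_0$ is $P_1G$ times a skew-symmetric matrix that depends only on $Y$. It contributes zero to both $\langle V_0,G\rangle$ and $\operatorname{div}V_0$. For the first term,
$$d(S^{-1}Y)=S^{-1}dY-S^{-1}\,dY\,Y^\top S^{-1}Y-S^{-1}Y\,dY^\top S^{-1}Y.$$
The three terms contribute $m$, $-h$ and $-1$ times $u^\top S^{-1}v$ to the divergence, as in the Stein–Haff identity. Thus $\delta(V_0)=u^\top\big(I-(m-h-1)S^{-1}\big)v$. Polarization and (6) give
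$$\|\delta(V_0)\|_p\le C\sqrt{p/n}.\tag{7}$$

*The error.* We have
$$\ell_{V_0}(B)=u^\top B(v+g)+g_1'^\top B(v+g)-g_1^\top B(u+g').$$
The two terms $u^\top Bg_1$ cancel. By (5), $u^\top Bg_2=g_1'^\top Bv=0$. So $a_1=a-\ell_{V_0}$ satisfies
$$-a_1(B)=u^\top Bg_3+\langle B,Q\rangle,\qquad Q=g_1'g^\top-g_1g'^\top.$$

Since $g_3\in U$, the first functional has norm at most $|g_3|$. Given $Y$, the vector $g_3$ is $|z|$ times a standard Gaussian vector in at most $\tau+2$ dimensions.

The columns of $Q$ lie in $U$, so $\langle B_c,Q\rangle=\langle F_c,Q\rangle$. Given $Y$, both terms of $Q$ have mean $\langle z,z'\rangle P_1$. Thus $\langle F_c,Q\rangle$ is a centered quadratic form in $PG$, and its coefficient matrix has Frobenius norm at most $2|z||z'|$. By (F2), its conditional $L^p$ norm is at most $Cp|z||z'|$.

Finally, $|z|^2=v^\top S^{-1}v$ and $|z'|^2=u^\top S^{-1}u$. Minkowski's inequality over $c$ and (6) give
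$$\|a_1\|_p\le C\Big(\sqrt{\frac{\tau+p}n}+\frac{p\sqrt r}n\Big)\le C\sqrt n\,\sigma.\tag{8}$$

### B.4 Step 3: Contracting the Error

For $k=1,\dots,J+1$, let block $k$ have size $m_k$ and Gram matrix $M_k$. On this block we use the field $V_k=V[a_k/m_k]$, and we set
$$a_{k+1}=a_k-\ell_{V_k}=(I-M_k/m_k)a_k.$$
The vector $a_k$ depends only on earlier blocks. Conditioning on them, Lemma 3 and (F2) give
$$\|a_2\|_p\le C\sqrt{D/n}\,\|a_1\|_p,\qquad\|a_{k+1}\|_p\le\tfrac12\|a_k\|_p\ \ (k\ge2),\qquad\|\delta(V_k)\|_p\le C\sqrt{p/m_k}\,\|a_k\|_p.$$
Put $\xi'=\sum_{k=0}^{J+1}\delta(V_k)$. Using (7) and (8) and summing the geometric series,
$$\|\xi'\|_p\le C\sqrt p\,\sigma,\qquad\|a_{J+2}\|_2\le C2^{-J}\sqrt D\,\sigma.\tag{9}$$

### B.5 Step 4: Removing the Error

On the last block, put $b=a_{J+2}$ and use $V=V[M^{-1}b]$. Its rate is exactly $b$. Let $\lambda=\lambda_{\min}(M)$ and $\Lambda=\operatorname{tr}M$. Then $|V|\le\sqrt\Lambda\,|b|/\lambda$.

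The derivative of $V$ has two parts. With $M^{-1}b$ held fixed, it has Frobenius norm at most $\sqrt n\,|b|/\lambda$. The part that differentiates $M^{-1}b$ has rank at most $r$. Its operator norm is at most $2\Lambda|b|/\lambda^2$, because $\|dM\|_{\rm op}\le2\sqrt\Lambda\,|dG|$.

These bounds also hold with $M+\varepsilon I$ in place of $M$. We have $\|\Lambda\|_4\le Crn$, and Lemma 4 gives $\mathbb E\lambda^{-8}\le2$. By dominated convergence, $V\in\mathbb D^{1,2}$. By (F4) and (9), $\xi''=\delta(V)$ satisfies
$$\|\xi''\|_2\le C(sn)^2\,2^{-J}\sqrt D\,\sigma\le s^{-6}\sigma.\tag{10}$$
The last inequality holds for large $C_0$, since $J\ge cn/\sqrt s-1$ and $n/\sqrt s\ge C_0\log s$.

### B.6 Step 5: Conclusion

The rates sum to $a$, so $\xi'+\xi''$ is a Stein weight by (4). By Lemma 1, the estimator exists and is unbiased, and
$$e_{ij}=-\mathbb E[\xi'\mid T]-\mathbb E[\xi''\mid T].$$
Conditional expectation contracts $L^p$. So (9) with $p=2$, together with (10), proves (i). For (ii), take $p=t+1$ and apply Markov's inequality to each term:
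$$\mathbb P\{|e_{ij}|>C\sigma\sqrt t\}\le e^{-t-1}+s^{-12}\le e^{-t}.\qquad∎$$

## Appendix C. Proof of Theorem 2

We first record two bounds on the Kullback–Leibler divergence. If $\Omega$ differs from $I$ only by $\Omega_{ij}=\Omega_{ji}=\theta$ with $|\theta|\le1/2$, then
$$\mathrm{KL}\big(\mathcal N(0,\Omega^{-1})\,\|\,\mathcal N(0,I)\big)=\frac{\theta^2}{1-\theta^2}+\frac12\log(1-\theta^2)\le\theta^2.\tag{11}$$

**Lemma 5.** *Suppose we observe $(Y,Z)$, where $Y$ has the same law under $\mathbb P_0$ and $\mathbb P_1$. Let $\zeta=\zeta(Y)\in\mathbb R^n$ have i.i.d. centered Gaussian entries of variance at most 2. Given $Y$, let the $d$ rows of $Z$ be independent. Each row is $\mathcal N(0,I_n)$ under $\mathbb P_0$, and is the equal mixture of $\mathcal N(\pm\sqrt{\beta/d}\,\zeta,I_n)$ under $\mathbb P_1$. Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le6\beta^2n^2/d$.*

*Proof.* Given $Y$, the likelihood ratio of one row has second moment $\cosh(\beta|\zeta|^2/d)$ under $\mathbb P_0$. By Jensen's inequality, the divergence of that row is at most $\log\cosh(\beta|\zeta|^2/d)\le\beta^2|\zeta|^4/(2d^2)$. Sum over the rows and use $\mathbb E|\zeta|^4\le12n^2$. ∎

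Le Cam's two-point method and (11), with $\theta=1/(2\sqrt n)$, give the term $c/n$.

For the other term, let $d=\tau_{ij}\ge1$ and fix $d$ disjoint paths. Write $y,y'$ for the variables at $i,j$, and $x_{k,1},\dots,x_{k,l_k}$ for the interior variables of path $k$. For $b\in\mathbb R^d$ and $\varepsilon>0$, let $\Omega$ be the matrix of the quadratic form
$$y^2+y'^2+\sum_{k=1}^d\Big[x_{k,1}^2-2b_k(x_{k,1}y+x_{k,l_k}y')+b_k^2(y+y')^2+\varepsilon^{-2}\sum_{l<l_k}(x_{k,l+1}-x_{k,l})^2\Big],$$
plus the squares of all remaining variables. Then $\Omega\in\mathcal L_H$, $\Omega_{ij}=|b|^2$ and $\Omega_{ii}=\Omega_{jj}=1+|b|^2$.

On each path, change coordinates to $x_{k,1}$ and the increments divided by $\varepsilon$. This change does not depend on $b$. As $\varepsilon\to0$, the form converges to
$$y^2+y'^2+\sum_k\big(x_{k,1}-b_k(y+y')\big)^2$$
plus the squares of the other coordinates. So $\Omega\succ0$ for small $\varepsilon$, and the laws in the new coordinates converge in total variation.

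Compare $b=0$ with $b$ uniform on $\{\pm\sqrt{\beta/d}\}^d$, where $\beta=\min\{1,\sqrt d/(5n)\}$. In the limit, Lemma 5 bounds the divergence by $6/25$. By Pinsker's inequality, the total variation distance is below $1/2$ for small $\varepsilon$. The entry $\Omega_{ij}$ equals $0$ under one hypothesis and $\beta$ under the other, and $\Omega_{ii}\Omega_{jj}\le4$ under both. Le Cam's method gives risk at least $c\beta^2$. ∎

## Appendix D. Proof of Theorem 3

**Degrees.** Suppose vertex $i$ has $d$ neighbors in the true graph. Let $R=(\rho_{kl})$, which is positive definite with unit diagonal. Put $x_j=\operatorname{sign}\rho_{ij}$ for $j\ne i$, and $x_i=0$. At most $s-d$ edges join two neighbors of $i$. By the Cauchy–Schwarz inequality,
$$\kappa d\le(Rx)_i\le\sqrt{x^\top Rx}\le\sqrt{d+2(s-d)}\le\sqrt{2s}.$$
So the true degree is at most $\Delta$.

Suppose the first round makes no error. Then $H'$ contains the true graph. Every other edge of $H'$ joins two vertices whose degrees in $H$ exceed $\Delta$. There are at most $2s/\Delta\le\Delta$ such vertices, so $H'$ has degree at most $2\Delta$.

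The second round uses fresh samples. It therefore suffices to show that a round with $m=\lfloor n/2\rfloor$ samples errs with probability at most $0.05$, provided that the current graph contains the true graph and each tested edge has an endpoint of degree at most $2\Delta$.

**Case (i): $\log s\le1/\kappa$.** The test (2) is correct, including the sign, whenever $|e_{ii}|,|e_{jj}|\le1/4$ and $|e_{ij}|\le\kappa/4$. We apply Theorem 1(ii) to three groups of entries.

- For diagonal entries, take $t=10\log s$. Since $\tau_{ii}\le2s$ and $m\ge C\sqrt s\log s$, the error bound is at most $1/4$.
- For edges with $\tau_{ij}\le m$, take $t=10\log s$. Here $\sigma_{ij}^2\le2/m$. The error bound is at most $\kappa/4$ because $m\ge C\kappa^{-2}\log s$.
- The other tested edges have $m<\tau_{ij}\le2\Delta$, so $\sigma_{ij}^2\le4\Delta/m^2$. Both endpoints have degree above $m$. Hence the number of these edges is at most $\min\{s,(2s/m)^2\}\le\min\{s,(\kappa^2s)^2\}$. Take $t=10\log\min\{s,2+\kappa^2s\}$. The error bound is at most $\kappa/4$ because $m^2\ge C\sqrt s\,\kappa^{-3}\log(2+\kappa^2s)$.

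By a union bound, the failure probability is at most $3s^{-9}+2^{-8}<0.05$.

**Case (ii): $1/\kappa<\log s$.** Here we use only $m\ge C(\sqrt s/\kappa+\kappa^{-2}\log s)$. Let $i$ be an endpoint of degree $d\le2\Delta\le m/2$. Regress variable $i$ on its neighbors in the current graph. This linear model is correctly specified, with coefficients $-\Omega_{ij}/\Omega_{ii}$ and noise variance $1/\Omega_{ii}$.

Let $v_j$ be the variance of variable $j$ given the other regressors. Then $v_j\ge1/\Omega_{jj}$. The $t$-statistic for $j$ is distributed as
$$\frac{Z-\rho_{ij}\sqrt{v_j\Omega_{jj}}\;\chi_{m-d+1}}{\chi_{m-d}/\sqrt{m-d}},\qquad Z\sim\mathcal N(0,1).$$
Except with probability $Ce^{-c\kappa^2m}\le0.05/s$, we have $|Z|\le\kappa\sqrt m/100$, and both $\chi$ variables are within 10% of the square roots of their degrees of freedom. On this event, the statistic exceeds $\kappa\sqrt m/4$ in magnitude exactly when the edge is present. Its sign is then opposite to that of $\Omega_{ij}$. We use this threshold as the test, and a union bound over the edges finishes the proof. ∎

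## Appendix E. Proof of Theorem 4

It suffices to prove each of the three terms separately. We use Fano's inequality in the following form. If $\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le K$ for $l=1,\dots,q$, then every estimator of a uniformly chosen $l$ errs with probability at least $1-(K+\log2)/\log q$. For $q\ge8$, success with probability $3/4$ therefore requires $K\ge\frac13\log q$.

### E.1 The Term $\kappa^{-2}\log s$

This is the standard argument of [6]. Let $H$ be a matching with $s$ edges. Starting from $I$, give one edge the weight $\kappa$. By (11) and Fano's inequality, success requires $n\kappa^2\ge\frac13\log s$.

### E.2 The Term $\sqrt s$

Let $m$ be the largest integer with $m(m+1)/2\le s$, so that $m\ge\sqrt s$. Let $H$ be the complete graph on the variables $(x,y)\in\mathbb R^m\times\mathbb R$. For $w$ uniform on the unit sphere of $\mathbb R^m$ and $\theta\in\{0,1\}$, let $\Omega$ be the matrix of
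$$|(I-ww^\top)x|^2+(w^\top x/\varepsilon-\theta y)^2+y^2.$$
As $\varepsilon\to0$, almost surely $|\rho|\to1$ for each pair of coordinates of $x$. Between $x$ and $y$, we have $\rho=0$ if $\theta=0$, and $|\rho|\to1/\sqrt2$ if $\theta=1$. So $\Omega\in\mathcal P(H,\kappa)$ with probability tending to one, and the support determines $\theta$.

The samples of $y$ form a standard Gaussian vector $Y\in\mathbb R^n$. The samples of $x$ form the matrix
$$X=(I-ww^\top)G+\varepsilon w(Z+\theta Y)^\top,$$
where $G$ and $Z$ are standard Gaussian and independent of each other and of $(w,Y)$. Given $Y$, the law of $X$ is invariant under left multiplication by orthogonal matrices. Hence $(X^\top X,Y)$ is sufficient for $\theta$. Moreover,
$$X^\top X=A+\varepsilon^2(Z+\theta Y)(Z+\theta Y)^\top,$$
where $A$ is an $n\times n$ Wishart matrix with $m-1$ degrees of freedom, independent of $(Y,Z)$.

If $n\le m-1$, then $A$ has a density. Translation is continuous in $L^1$, so under both values of $\theta$ the law of $(X^\top X,Y)$ converges in total variation to that of $(A,Y)$. The worst-case error of any estimator is therefore at least $1/2$. Thus $n^*\ge m$.

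### E.3 The Middle Term

If $\kappa>1/20$, the middle term is $O(\sqrt s)$. If $\kappa^2s<4$, it is $O(\kappa^{-2})$. We may therefore assume $\kappa\le1/20$ and $\kappa^2s\ge4$.

**The graph.** Choose an even integer $k$ with $\kappa^{-2}/200\le k\le\kappa^{-2}/100$. Let $q$ be the largest even integer with $4kq^2\le s$. Then $q\ge5\kappa\sqrt s-2\ge4\kappa\sqrt s\ge8$. Put
$$d=kq/2\ge\frac{\sqrt s}{100\kappa},\qquad\alpha=k^{-1/2}\ge10\kappa,\qquad\beta=3\kappa.$$
The variables are $x\in\mathbb R^{kq}$, split into $k$ consecutive groups of size $q$, and $2q$ hubs $y,y'\in\mathbb R^q$. In $H$, each group is a clique, and each hub is adjacent to every other vertex. The number of edges is at most $kq^2/2+2kq^2+2q^2\le4kq^2\le s$.

**The tasks.** Let $\mathbf 1_a$ be the indicator vector of group $a$. For $t=1,\dots,d$, let $f_t$ have entries $1/\sqrt2$ and $-1/\sqrt2$ in positions $2t-1$ and $2t$, and zeros elsewhere. These vectors are orthonormal, and they are orthogonal to every $\mathbf 1_a$.

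Draw $l$ uniformly from $\{1,\dots,q\}$. Put $b=\sqrt{\beta/d}\sum_t\eta_tf_t$, where the $\eta_t$ are independent uniform signs. Let $\Omega$ be the matrix of the positive definite form
$$|y|^2+|y'|^2+\sum_{a=1}^k\Big(\mathbf 1_a^\top x-\alpha\sum_{j=1}^q\big(y_j+(-1)^ay'_j\big)\Big)^2+\big|x-b\,(y_l+y'_l)\big|^2.\tag{12}$$

We have $|b|^2=\beta$, and each entry of $b$ has magnitude $\alpha\sqrt{\beta/q}\le\alpha/2$. Using $k\alpha^2=1$ and $\sum_a(-1)^a=0$, we can read off the entries of $\Omega$.

| Entry | Value |
|---|---|
| diagonal | $2$ or $2+\beta$ |
| two coordinates of $x$ | $1$ within a group, $0$ across groups |
| two coordinates of $y$, or two of $y'$ | $1$ |
| a coordinate of $x$ and a hub | magnitude at least $\alpha/2\ge5\kappa$ |
| $y_j$ and $y'_{j'}$ | $3\kappa$ if $j=j'=l$, and $0$ otherwise |

All diagonal entries are at most 3, so $\Omega\in\mathcal P(H,\kappa)$. The support determines $l$.

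**The information.** Put $z_t=f_t^\top x$, and let $x_\perp$ be the component of $x$ orthogonal to all the $f_t$. Only the last term of (12) involves $z$, $l$ or $b$. That term equals
$$|x_\perp|^2+\sum_t\big(z_t-\eta_t\sqrt{\beta/d}\,(y_l+y'_l)\big)^2.$$
Integrating out $z$ shows that the law of $(x_\perp,y,y')$ does not depend on $(l,b)$. Its precision matrix is at least $I$, so $\operatorname{Var}(y_l+y'_l)\le2$.

Let $\mathbb P_l$ be the law of the $n$ samples given $l$, averaged over the signs. Let $\mathbb P_0$ be their law when $b=0$. Apply Lemma 5, with $\zeta$ the vector of samples of $y_l+y'_l$. This gives
$$\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le54\kappa^2n^2/d.$$
By Fano's inequality, success requires
$$n\ge\frac{c\sqrt{d\log q}}\kappa\ge\frac{c\,s^{1/4}\sqrt{\log(2+\kappa^2s)}}{\kappa^{3/2}}.\qquad∎$$

## Appendix F. Proof of Lemma 2

Fix any basis $(B_c^0)$ of $L$, and put $w_0=1/(2r)$. Let $W$ minimize
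$$f(W)=\log\det\big[\operatorname{tr}(B_c^0WB_{c'}^0)\big]_{c,c'}-D\log\det W$$
over the compact convex set $\{w_0I\preceq W\preceq I\}$. Choose $(B_c)$ orthonormal for the inner product $\operatorname{tr}(BWB')$. This gives (i).

The gradient of $f$ at $W$ is $\Gamma=\sum_cB_c^2-DW^{-1}$. By first-order optimality, $W$ minimizes $\langle\Gamma,\cdot\rangle$ over the same set. Hence $W$ acts as $w_0$ on the positive eigenspaces of $\Gamma$, and as $1$ on the negative eigenspaces. In particular, $W$ and $\Gamma$ commute.

Work in a common orthonormal eigenbasis, in which $W=\operatorname{diag}(w_k)$. The matrix
$$\Phi=\sum_cF_cF_c^\top=W^{1/2}\Gamma W^{1/2}+DI$$
is diagonal. We have $\Phi_{kk}\ge D$ if $w_k<1$, and $\Phi_{kk}\le D$ if $w_k>w_0$. Since $\operatorname{tr}\Phi=\dim L\le r$, at most $r/D$ indices have $w_k<1$. This gives (iii).

Next write $\Phi_{kk}=\sum_l\sum_c(F_c)_{kl}^2$. By Bessel's inequality, each $l$ with $w_l<1$ contributes at most 1. If $w_l=1$, the symmetry of $B_c$ gives $(F_c)_{kl}^2=w_k(F_c)_{lk}^2$. These indices therefore contribute at most $w_kr$ in total. Thus
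$$\Phi_{kk}\le r/D+w_kr.$$
If $w_k=w_0$ for some $k$, we would have $D\le r/D+1/2$, which is false. So $w_k>w_0$ for all $k$, and (ii) follows. ∎

## Appendix G. Proof of Lemma 3

Let $|b|=1$. Write $M=\sum_tM(x_t)$, where the $x_t$ are the columns of $G$ and $(M(x)b)_c=x^\top F_c^\top F_bx$. By Lemma 2(i), $\mathbb EM(x)=I$. By (F2) and Lemma 2(ii),
$$\mathbb E|(M(x)-I)b|^2\le2\sum_c|F_c^\top F_b|^2\le2D.\tag{13}$$
So $f(G)=|(M-mI)b|$ satisfies $\mathbb Ef\le\sqrt{2Dm}$.

The function $f$ is the supremum of $\langle F_{b'}G,F_bG\rangle-m\langle b',b\rangle$ over unit vectors $b'$. Since $\|F_{b'}\|_{\rm op}\le1$,
$$|\nabla f|\le|F_bG|+\sup_{|b'|=1}|F_b^\top F_{b'}G|.$$
By (F1), the first term has $L^p$ norm at most $C\sqrt m$.

For the second term, write $F_bF_b^\top=\sum_k\theta_ky_ky_k^\top$ with unit vectors $y_k$, $\theta_k\ge0$ and $\sum_k\theta_k=1$. Let $K_k$ be the matrix whose $c$-th row is $y_k^\top F_c$. Then $\|K_k\|_{\rm op}\le1$, $|K_k|^2\le D$, and
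$$\sup_{|b'|=1}|F_b^\top F_{b'}G|^2\le\sum_k\theta_k\|K_kG\|_{\rm op}^2.$$
By (F3) and (F1), each $\|K_kG\|_{\rm op}$ has $L^p$ norm at most $C(\sqrt D+\sqrt m+\sqrt p)\le C\sqrt m$. Minkowski's inequality now gives $\|\nabla f\|_p\le C\sqrt m$. By (F1) and $p\le D$,
$$\|f\|_p\le\sqrt{2Dm}+C\sqrt{pm}\le C\sqrt{Dm}.\qquad∎$$

## Appendix H. Proof of Lemma 4

Write $\lambda=\lambda_{\min}(M)$. We prove the two estimates
$$\mathbb P\{\lambda\le1\}\le e^{-m/8},\qquad\mathbb E\lambda^{-16}\le e^{C\log^2r}.\tag{14}$$
By the Cauchy–Schwarz inequality, they give $\mathbb E\lambda^{-8}\le1+e^{C\log^2r-m/16}$. This is at most 2 when $m\ge CD\log s$.

**The first estimate.** By (13), $\mathbb EM(x)^2\preceq(1+2D)I$. Since $M(x)\succeq0$, for $\theta>0$ we have
$$\mathbb Ee^{-\theta M(x)}\preceq e^{-\theta+\theta^2(1+2D)/2}I.$$
The matrix Laplace transform bound [20] gives $\mathbb P\{\lambda\le y\}\le re^{\theta y}\|\mathbb Ee^{-\theta M(x)}\|_{\rm op}^m$. With $\theta=1/(2+4D)$,
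$$\mathbb P\{\lambda\le m/2\}\le re^{-m/(8+16D)}<1/2.$$
The function $\sqrt\lambda=\min_{|b|=1}|F_bG|$ is 1-Lipschitz in $G$, and its median is at least $\sqrt{m/2}$. For $m\ge24$, (F1) gives the first estimate in (14).

**One batch.** Fix a subspace $\mathcal F\subseteq\mathbb R^{\dim L}$ of dimension $k\ge1$. Take a batch of $m_0=\lceil64D\rceil$ columns, and let $\bar M$ be the average of $M(x)$ over the batch. Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of the compression of $\bar M$ to $\mathcal F$. Put
$$j=\lceil k/2\rceil,\qquad l=\lceil3k/4\rceil,\qquad\Lambda=1+\operatorname{tr}\bar M,\qquad\gamma=\mu_j/\Lambda\le1.$$
We claim that
$$\mathbb E\gamma^{-1/32}\le Cr.\tag{15}$$

By (13), $\mathbb E\sum_i(\mu_i-1)^2\le2Dk/m_0\le k/32$. If $\mu_l<1/2$, this sum is at least $k/16$. Hence $\mathbb P\{\mu_l\ge1/2\}\ge1/2$.

Let $R$ be the $l$-th elementary symmetric polynomial of $\mu_1,\dots,\mu_k$. It is a non-negative polynomial of degree $2l$ in the Gaussian entries, and $\mathbb ER^{1/(2l)}\ge1/3$. The Carbery–Wright inequality [21, Theorem 8] implies that a non-zero polynomial $R$ of degree at most $\ell$ in Gaussian variables satisfies
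$$\mathbb P\{|R|^{1/\ell}\le y\}\le Cy/\mathbb E|R|^{1/\ell},$$
with $C$ absolute. It follows that $\mathbb ER^{-1/(4l)}\le C$.

On the other hand, $R\le2^k\mu_1\cdots\mu_l\le2^k\Lambda^l\gamma^{l-j+1}$. Since $k\le2l$ and $l-j+1\ge l/4$, this gives $R^{1/l}\le4\Lambda\gamma^{1/4}$. Therefore
$$\gamma^{-1/32}\le(4\Lambda)^{1/8}R^{-1/(8l)}.$$
The Cauchy–Schwarz inequality and $\mathbb E\Lambda\le1+r$ prove (15).

**A chain of batches.** Start from $\mathcal F_0=\mathbb R^{\dim L}$. Apply a fresh batch to $\mathcal F_{i-1}$, obtaining $\bar M_i$, $\Lambda_i$ and $\gamma_i$. Let $\mathcal F_i$ be the span of the eigenvectors with indices above $j$. The dimension at least halves at each step, so $\mathcal F_K=\{0\}$ for a deterministic $K\le1+\log_2r$.

For any vector $b$, let $b_i$ be its projection onto $\mathcal F_i$. Put $Q=\sum_ib^\top\bar M_ib$ and $y_i=\sqrt Q+|b-b_i|$. Then
$$\sqrt{\gamma_i\Lambda_i}\,|b_{i-1}-b_i|\le|\bar M_i^{1/2}b_{i-1}|\le\sqrt Q+\sqrt{\Lambda_i}\,|b-b_{i-1}|\le\sqrt{\Lambda_i}\,y_{i-1}.$$
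Thus $y_i\le2\gamma_i^{-1/2}y_{i-1}$. Since $y_0=\sqrt Q$ and $y_K\ge|b|$,
$$\lambda\ge\lambda_{\min}\Big(\sum_i\bar M_i\Big)\ge\lambda':=\prod_{i=1}^K\frac{\gamma_i}4.$$
Applying (15) conditionally at each step gives $\mathbb E\lambda'^{-1/32}\le(Cr)^K$.

Finally, $m\ge CD\log s$ leaves room for 512 disjoint chains. They give independent lower bounds $\lambda'_1,\dots,\lambda'_{512}$ on $\lambda$. Hence $\lambda^{-16}\le\prod_{c=1}^{512}\lambda_c'^{-1/32}$, and
$$\mathbb E\lambda^{-16}\le(Cr)^{512K}\le e^{C\log^2r}.$$
This is the second estimate in (14). ∎
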